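# PARS-Push Revisited: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Toghani, Lee, and Uribe (2022) proposed PARS-Push for multi-step meta-learning over directed networks with delays, message losses, and idle agents. We give a short, self-contained proof of their convergence theorem for smooth non-convex losses, with the same stepsize and explicit constants. The original proof imports a consensus estimate built on a virtual network and on the asymptotics of long matrix products. We replace it with one observation: the push-sum residual, taken before division by the weights, sums to zero and therefore contracts over a window of fixed length. The same estimate extends the theorem to idle agents and proves the strongly convex rate without bounded gradients.

## 1. Introduction

In decentralized learning, $n$ agents with data distributions $p_1,\dots,p_n$ cooperate to solve

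$$\min_{\mathbf z\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(\mathbf z),\qquad f_i(\mathbf z):=\mathbb E_{\xi\sim p_i}[\ell(\mathbf z,\xi)]. \tag{1}$$

When the distributions differ, one model may serve no agent well. Model-Agnostic Meta-Learning (MAML) (Finn et al., 2017) looks instead for a common starting point that each agent can adapt with a few gradient steps. Finn et al. (2019) and Ji et al. (2022) studied the smoothness of this objective for one step and for several steps, respectively.

PARS-Push (Toghani et al., 2022) minimizes the multi-step objective by the robust gradient-push method of Spiridonoff et al. (2020). That method combines push-sum (Kempe et al., 2003) with the running sums of Hadjicostis et al. (2016). Kungurtsev et al. (2021) treat asynchronous non-convex problems with a different method, based on gradient tracking.

The difficult part of the analysis is to show that the agents stay close to their average. Toghani et al. (2022, Lemma 5) state this estimate without proof, and it comes from Spiridonoff et al. (2020, Section 2). The established argument, which extends that of Nedić & Olshevsky (2015), has four stages:

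1. Encode delays and losses by virtual nodes.
2. Show that long products of mixing matrices approach rank one.
3. Transfer this to the ratios $\mathbf x_i/y_i$.
4. Superpose the effects of all past gradient steps.

Assran et al. (2019) also use virtual nodes and matrix products. Lin & Liu (2023) obtain simple Lyapunov functions for push-sum, but they too start from the estimate on long products.

Our proof uses one product of fixed length, applied to the residual $\mathbf x-y\bar{\mathbf x}$. It needs no virtual network, no limiting vectors, and no expansion of a ratio. The contributions are the following:

- We prove the non-convex theorem of Toghani et al. (2022, Theorem 1) from first principles. The entire proof, including the consensus estimate and the smoothness of the MAML objective, is Appendix A.
- We remove that theorem's requirement that every agent be active in every round.
- We prove the strongly convex rate (their Proposition 1), which they deduce from Spiridonoff et al. (2020, Theorem 15). Here one inequality gives both the stability of the iterates and the rate.

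The ingredients are classical. The contraction of zero-sum vectors is Doeblin's argument (see Dobrushin, 1956), and Vaidya et al. (2011) applied coefficients of ergodicity to running sums. Those running-sum analyses already count undelivered mass as part of the state. The potential function of Kempe et al. (2003) already measures disagreement before division. The descent calculation is standard (Ghadimi & Lan, 2013; Assran et al., 2019), and the correction for idle agents in Appendix B is due to Spiridonoff et al. (2020). What we add is a shorter way to put them together.

Section 2 fixes the problem and Section 3 describes the algorithm. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2. Problem Setup

**Personalization via Multi-Step MAML:** For a batch $\mathcal D$ of samples from $p_i$ and a stepsize $\alpha\ge0$, let

$$\tilde f_i(\mathbf z,\mathcal D):=\frac1{|\mathcal D|}\sum_{\xi\in\mathcal D}\ell(\mathbf z,\xi),\qquad \Psi_i(\mathbf z,\mathcal D):=\mathbf z-\alpha\nabla\tilde f_i(\mathbf z,\mathcal D).$$

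Fix a personalization budget $u$. For independent batches $\vartheta=(\mathcal D_0,\dots,\mathcal D_u)$, define

$$\tilde F_i(\mathbf z,\vartheta):=\tilde f_i\big(\Psi_i(\cdots\Psi_i(\mathbf z,\mathcal D_0)\cdots,\mathcal D_{u-1}),\mathcal D_u\big).$$

The personalized objective is

$$F(\mathbf z):=\frac1n\sum_{i=1}^nF_i(\mathbf z),\qquad F_i(\mathbf z):=\mathbb E\,\tilde F_i(\mathbf z,\vartheta), \tag{2}$$

where the expectations are assumed finite. We suppress $u$ in the notation and write $F_*:=\inf F$.

**Communication Network Model:** The agents are the vertices of a directed graph without self-loops. Agent $i$ has out-degree $d_i^+\le n-1$.

**Assumption 1** (Spiridonoff et al., 2020)**.** *The graph is fixed and strongly connected. Delays are at most $\Gamma_d\ge1$ rounds. No link loses more than $\Gamma_f\ge0$ messages in a row. Each agent is awake in at least one of any $\Gamma_w\ge1$ consecutive rounds.*

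We use the constants

$$\Gamma_e:=\Gamma_w+\Gamma_d-1,\qquad \Gamma_s:=\Gamma_w(\Gamma_f+1)+\Gamma_e,$$

$$B:=n\Gamma_s,\qquad \varepsilon:=n^{1-B},\qquad D:=B/\varepsilon^2 .$$

The schedule of wake-ups, delays, and losses may be random. We write $\mathbb E_t$ for expectation given everything before round $t$ and the set of agents awake in round $t$. The batches of round $t$ are independent of this information and of one another.

## 3. PARS-Push Algorithm

Agent $i$ holds a pair $(\mathbf x_i,y_i)$ and the estimate $\mathbf z_i:=\mathbf x_i/y_i$. The argument $t$ denotes a value at *time $t$*, the start of round $t$.

**Algorithm 1** (Toghani et al., 2022)**.** Fix stepsizes $\theta(t)\ge 0$ and initial points $\mathbf x_i(0)$. Set $y_i=1$ and $\kappa_i=-1$, and set all running sums $\boldsymbol\phi_i,\boldsymbol\rho_{ij}\in\mathbb R^{d+1}$ to zero. In round $t=0,1,\dots$, each awake agent $i$ takes three steps.

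1. *Descend.* Draw $\vartheta_i^t$. Let $\mathbf g_i(t):=\nabla\tilde F_i(\mathbf z_i(t),\vartheta_i^t)$ and $\eta_i(t):=\sum_{r=\kappa_i+1}^t\theta(r)$. Subtract $\eta_i(t)\mathbf g_i(t)$ from $\mathbf x_i$, and set $\kappa_i:=t$.
2. *Send.* Divide $(\mathbf x_i,y_i)$ by $d_i^++1$ and add the result to $\boldsymbol\phi_i$. Send $\boldsymbol\phi_i$, with timestamp $t$, to all out-neighbors.
3. *Receive.* For each in-neighbor $j$, let $\boldsymbol\rho_{ij}^*$ be the newest value of $\boldsymbol\phi_j$ received so far, or zero if there is none. Add $\boldsymbol\rho^*_{ij}-\boldsymbol\rho_{ij}$ to $(\mathbf x_i,y_i)$, and set $\boldsymbol\rho_{ij}:=\boldsymbol\rho_{ij}^*$.

An idle agent changes nothing, and for it we put $\eta_i(t)=0$ and $\mathbf g_i(t)=\mathbf 0$.

**Dynamics of the Update Rule:** In Step 2, an agent cuts its pair into equal *shares*. It keeps one and addresses one to each out-neighbor. The differences in Step 3 telescope, so each share is added to its addressee exactly once. This happens when the addressee first processes a message sent on that link in the share's own round or later. Until then the share is *pending*.

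The *holders* at time $t$ are the agents and the pending shares. Let $\mathbf X(t)$ have one row $\mathbf x_a(t)^\top$ for each holder $a$, and let $\mathbf y(t)$ list the weights $y_a(t)$. Let $\boldsymbol\Delta(t)$ have row $\eta_i(t)\mathbf g_i(t)^\top$ at agent $i$ and zero rows elsewhere. Cutting and delivering only redistribute what is held, so

$$\mathbf X(t+1)=\mathbf M(t)\big(\mathbf X(t)-\boldsymbol\Delta(t)\big),\qquad \mathbf y(t+1)=\mathbf M(t)\mathbf y(t). \tag{3}$$

Here $M_{ba}(t)$ is the fraction of the content of $a$ that passes to $b$. The matrix $\mathbf M(t)$ may be rectangular. It is nonnegative, its columns sum to one, its positive entries are at least $1/n$, and $M_{ii}(t)>0$ for every agent $i$.

Hence $\sum_a y_a(t)=n$, and the average $\bar{\mathbf x}(t):=\mathbf X(t)^\top\mathbf 1/n$ satisfies

$$\bar{\mathbf x}(t+1)=\bar{\mathbf x}(t)-\frac1n\sum_{i=1}^n\eta_i(t)\mathbf g_i(t). \tag{4}$$

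The average used by Toghani et al. (2022) has the same initial value and obeys the same recursion, so the two coincide.

## 4. Convergence Result

For a matrix $\mathbf A$, let $|\mathbf A|$ be the sum of the Euclidean norms of its rows. We measure disagreement by

$$R(t):=\sum_a\|\mathbf x_a(t)-y_a(t)\bar{\mathbf x}(t)\|,$$

where the sum runs over all holders. The following lemma contains all that we need about communication.

**Lemma 1.** *Under Assumption 1, every run of Algorithm 1 satisfies, for all $t\ge0$:*

*(a) $y_i(t)\ge\varepsilon$ for each agent $i$, and hence $\sum_{i=1}^n\|\mathbf z_i(t)-\bar{\mathbf x}(t)\|\le R(t)/\varepsilon$;*

*(b) $R(t+1)\le R(t)+2|\boldsymbol\Delta(t)|$;*

*(c) $R(t+B)\le(1-\varepsilon)R(t)+2\sum_{s=t}^{t+B-1}|\boldsymbol\Delta(s)|$.*

◇ **Smooth & Non-Convex Functions:** We use the hypotheses of the original theorem.

**Assumption 2.** *The loss $\ell$ is bounded below. For almost every $\xi$, the function $\ell(\cdot,\xi)$ is twice continuously differentiable, its gradient is bounded by $G$ and is $L$-Lipschitz, and its Hessian is $H$-Lipschitz.*

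**Lemma 2.** *Let Assumption 2 hold, let $\alpha\ge0$, and put*

$$\hat L:=(L+\alpha uGH)(1+\alpha L)^{2u},\qquad\hat\sigma:=2(1+\alpha L)^uG.$$

*Then each $\nabla F_i$ is $\hat L$-Lipschitz. Moreover, $\nabla\tilde F_i(\mathbf z,\vartheta)$ is an unbiased estimator of $\nabla F_i(\mathbf z)$, with norm at most $\hat\sigma/2$ and variance at most $\hat\sigma^2$.*

**Theorem 1** (Smooth and Non-Convex)**.** *Let Assumptions 1 and 2 hold with $\Gamma_w=1$, and take $\alpha,\hat L,\hat\sigma$ as in Lemma 2. For $T\ge n$, run Algorithm 1 from $\mathbf x_i(0)=\mathbf 0$ with the constant stepsize $\theta=\sqrt n/(\hat L\sqrt T)$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar{\mathbf x}(t))\|^2\le\frac{2\hat L\,(F(\mathbf 0)-F_*)+\hat\sigma^2}{\sqrt{nT}}+\frac{nD^2\hat\sigma^2}{T}.$$

This is Theorem 1 of Toghani et al. (2022) with both $\mathcal O$-terms made explicit. Their statement has $F(\mathbf 0)$ in place of $F(\mathbf 0)-F_*$, which corresponds to normalizing the loss to be nonnegative. As in their bound, delays and losses affect only the term of order $1/T$.

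They leave the relaxation of $\Gamma_w=1$ to future work. Our proof covers it with a small change.

**Corollary 1** (Idle Agents)**.** *In the setting of Theorem 1, but with any $\Gamma_w\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar{\mathbf x}(t))\|^2\le\frac{4\hat L\,(F(\mathbf 0)-F_*)+2\Gamma_w\hat\sigma^2}{\sqrt{nT}}+\frac{10\,n\Gamma_w^2D^2\hat\sigma^2}{T}.$$

◇ **Smooth & Strongly Convex Functions:** For this case, Toghani et al. (2022) add $\mu$-strong convexity of the loss to Assumption 2. No function on $\mathbb R^d$ is strongly convex and has a bounded gradient, so these hypotheses cannot hold as written. We therefore assume only the consequences that they draw from them. Appendix C rederives those consequences with their constants.

**Assumption 3.** *For some constants $\hat L,\hat\mu>0$ and $\hat\sigma\ge0$, each $\nabla F_i$ is $\hat L$-Lipschitz and $F$ is $\hat\mu$-strongly convex. Each $\nabla\tilde F_i(\mathbf z,\vartheta)$ is an unbiased estimator of $\nabla F_i(\mathbf z)$ with variance at most $\hat\sigma^2$.*

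For example, this holds for $\ell(\mathbf z,\xi)=\frac12\mathbf z^\top\mathbf A\mathbf z-\xi^\top\mathbf z$ when $\mathbf A$ is positive definite, $\alpha\|\mathbf A\|<1$, and each $p_i$ has finite variance.

**Proposition 1** (Smooth and Strongly Convex)**.** *Let Assumptions 1 and 3 hold, and let $\mathbf z^*$ minimize $F$. Take $\theta(0)=0$ and $\theta(t)=1/(\hat\mu t)$ for $t\ge1$. Then, from any initial points and for every agent $i$,*

$$\mathbb E\|\mathbf z_i(T)-\mathbf z^*\|^2\le\frac{\Gamma_w\hat\sigma^2}{\hat\mu^2nT}+\mathcal O\!\left(T^{-3/2}\right).$$

The leading term matches that of Spiridonoff et al. (2020), who also assume bounded noise and convex local functions. Toghani et al. (2022) print $\hat\mu$ rather than $\hat\mu^2$ inside their $\mathcal O(\cdot)$. The square is needed once the constant is explicit. Indeed, for one agent that is always awake, with $F(z)=\hat\mu z^2/2$ and additive noise of variance $\hat\sigma^2$, the error equals $\hat\sigma^2/(\hat\mu^2(T-1))$.

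## 5. Conclusions

The convergence of PARS-Push rests on two facts about its messages. Running sums conserve mass, and a fixed fraction of all the mass reaches every agent within $B$ rounds. Together they make the zero-sum residual contract, and the rest is the analysis of stochastic gradient descent with a small bias. The network constant $D$ is exponentially large, as in the earlier analyses, and we have not tried to optimize it.

## A. Proof of Lemma 1, Lemma 2, and Theorem 1

**Proof of Lemma 1.** Fix a link $(j,i)$ and a time $t$. In the next $\Gamma_w(\Gamma_f+1)$ rounds, agent $j$ sends at least $\Gamma_f+1$ messages, so one gets through. Agent $i$ processes it, or a newer one, at most $\Gamma_e$ rounds after it was sent. Thus by time $t+\Gamma_s$ the link has delivered every share pending at time $t$, and also the next share that $j$ creates.

Following positive entries of the matrices $\mathbf M$ for $\Gamma_s$ rounds, we can therefore move from a pending share to its addressee, or from an agent to any out-neighbor. We can also wait at an agent. Any holder is at most $n$ such moves from any agent. So $\mathbf P:=\mathbf M(t+B-1)\cdots\mathbf M(t)$ satisfies

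$$P_{ia}\ge n^{-B}=\varepsilon/n\quad\text{for every agent } i\text{ and every holder }a\text{ at time }t. \tag{5}$$

The weights sum to $n$, so (5) gives $y_i(t+B)\ge\varepsilon$. For $t<B$ we have $y_i(t)\ge n^{-t}\ge\varepsilon$. This proves (a).

Now consider the residual $\mathbf Q(t):=\mathbf X(t)-\mathbf y(t)\bar{\mathbf x}(t)^\top$. It satisfies $|\mathbf Q(t)|=R(t)$ and $\mathbf 1^\top\mathbf Q(t)=\mathbf 0$. By (3) and (4),

$$\mathbf Q(t+1)=\mathbf M(t)\big(\mathbf Q(t)+\mathbf E(t)\big),\qquad \mathbf E(t):=\tfrac1n\mathbf y(t)\mathbf 1^\top\boldsymbol\Delta(t)-\boldsymbol\Delta(t), \tag{6}$$

and $|\mathbf E(t)|\le2|\boldsymbol\Delta(t)|$. By the triangle inequality, $|\mathbf S\mathbf A|\le c|\mathbf A|$ whenever $\mathbf S$ is nonnegative with column sums $c$. This gives (b). Applying (6) for $B$ rounds also gives

$$R(t+B)\le|\mathbf P\mathbf Q(t)|+2\sum_{s=t}^{t+B-1}|\boldsymbol\Delta(s)|.$$

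Subtract $\varepsilon/n$ from every entry in the $n$ agent rows of $\mathbf P$. The product $\mathbf P\mathbf Q(t)$ does not change, because $\mathbf 1^\top\mathbf Q(t)=\mathbf 0$. By (5), the new matrix is nonnegative, and its column sums are $1-\varepsilon$. Hence $|\mathbf P\mathbf Q(t)|\le(1-\varepsilon)R(t)$, which proves (c). ∎

**Proof of Lemma 2.** Fix the batches and let $q:=1+\alpha L$. Define $h_0:=\tilde f_i(\cdot,\mathcal D_u)$ and $h_{k+1}:=h_k\circ\Psi$, where $\Psi:=\Psi_i(\cdot,\mathcal D_{u-1-k})$. Then $h_u=\tilde F_i(\cdot,\vartheta)$.

The Jacobian $\mathbf J$ of $\Psi$ is symmetric, has norm at most $q$, and is $\alpha H$-Lipschitz. The chain rule gives $\nabla h_{k+1}=\mathbf J\,(\nabla h_k\circ\Psi)$. So if $\nabla h_k$ has norm at most $G_k$ and Lipschitz constant $L_k$, we may take

$$G_{k+1}=qG_k,\qquad L_{k+1}=q^2L_k+\alpha HG_k. \tag{7}$$

Starting from $G_0=G$ and $L_0=L$, induction yields $G_k=q^kG$ and $L_k\le(L+\alpha kGH)q^{2k}$.

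Now set $k=u$ and take expectations. The gradients are bounded by $q^uG=\hat\sigma/2$, so differentiation commutes with expectation and the variance is at most $\hat\sigma^2$. ∎

**Proof of Theorem 1.** We have $R(0)=0$ and $|\boldsymbol\Delta(t)|\le n\theta\hat\sigma/2$. It follows that $R(t)\le nB\theta\hat\sigma/\varepsilon$ for all $t$: Lemma 1(b) gives this for $t<B$, and Lemma 1(c) carries it from $t$ to $t+B$. By Lemma 1(a),

$$\frac1n\sum_{i=1}^n\|\mathbf z_i(t)-\bar{\mathbf x}(t)\|\le D\theta\hat\sigma. \tag{8}$$

Define the mean gradient and the noise by

$$\mathbf v(t):=\frac1n\sum_i\nabla F_i(\mathbf z_i(t)),\qquad \mathbf N(t):=\frac1n\sum_i\eta_i(t)\big(\mathbf g_i(t)-\nabla F_i(\mathbf z_i(t))\big).$$

Since the batches are independent,

$$\mathbb E_t\mathbf N(t)=\mathbf 0,\qquad\mathbb E_t\|\mathbf N(t)\|^2\le\frac{\hat\sigma^2}{n^2}\sum_i\eta_i(t)^2. \tag{9}$$

Here $\eta_i(t)=\theta$, so (4) reads $\bar{\mathbf x}(t+1)=\bar{\mathbf x}(t)-\theta\mathbf v(t)-\mathbf N(t)$. We use smoothness and $\theta\hat L\le1$, and omit the argument $t$ on the right:

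$$\begin{aligned}\mathbb E_tF(\bar{\mathbf x}(t+1))&\le F(\bar{\mathbf x})-\theta\langle\nabla F(\bar{\mathbf x}),\mathbf v\rangle+\frac\theta2\|\mathbf v\|^2+\frac{\hat L}2\mathbb E_t\|\mathbf N\|^2\\&=F(\bar{\mathbf x})-\frac\theta2\|\nabla F(\bar{\mathbf x})\|^2+\frac\theta2\|\mathbf v-\nabla F(\bar{\mathbf x})\|^2+\frac{\hat L}2\mathbb E_t\|\mathbf N\|^2.\end{aligned} \tag{10}$$

By (8), $\|\mathbf v-\nabla F(\bar{\mathbf x})\|\le\hat LD\theta\hat\sigma$. By (9), $\mathbb E_t\|\mathbf N\|^2\le\theta^2\hat\sigma^2/n$. Taking expectations and summing over $t<T$ gives

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar{\mathbf x}(t))\|^2\le\frac{2(F(\mathbf 0)-F_*)}{\theta T}+\frac{\hat L\theta\hat\sigma^2}n+(\hat LD\theta\hat\sigma)^2 .$$

Substituting $\theta=\sqrt n/(\hat L\sqrt T)$ completes the proof. ∎

## B. Proof of Corollary 1 and Proposition 1

We keep the notation $\mathbf v,\mathbf N$. Equation (9) holds in both settings. Following Spiridonoff et al. (2020), we correct the average for the steps that idle agents have not yet taken:

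$$\mathbf w(t):=\bar{\mathbf x}(t)-\frac1n\sum_ic_i(t)\nabla F_i(\mathbf z_i(t)),\qquad c_i(t):=\sum_{r=\kappa_i(t)+1}^{t-1}\theta(r).$$

If agent $i$ is idle in round $t$, then $\mathbf z_i$ is unchanged and $c_i$ grows by $\theta(t)$. If it is awake, then $\eta_i(t)=c_i(t)+\theta(t)$ and $c_i(t+1)=0$. Substituting both cases into (4) gives

$$\mathbf w(t+1)=\mathbf w(t)-\theta(t)\mathbf v(t)-\mathbf N(t). \tag{11}$$

**Proof of Corollary 1.** Both $\eta_i(t)$ and $c_i(t)$ are at most $\Gamma_w\theta$. Hence the argument for (8) gives the bound $\delta:=\Gamma_wD\theta\hat\sigma$, and also $\|\mathbf w(t)-\bar{\mathbf x}(t)\|\le\delta$. It follows that $\|\mathbf v(t)-\nabla F(\mathbf w(t))\|\le2\hat L\delta$. Moreover,

$$\sum_{t<T}\eta_i(t)^2\le\Gamma_w\theta\sum_{t<T}\eta_i(t)\le\Gamma_w\theta^2T.$$

By (11), inequality (10) holds with $\mathbf w$ in place of $\bar{\mathbf x}$. Summing it from $\mathbf w(0)=\mathbf 0$ gives

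$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf w(t))\|^2\le\frac{2\hat L(F(\mathbf 0)-F_*)+\Gamma_w\hat\sigma^2}{\sqrt{nT}}+4\hat L^2\delta^2.$$

To finish, use $\|\nabla F(\bar{\mathbf x})\|^2\le2\|\nabla F(\mathbf w)\|^2+2\hat L^2\delta^2$ and $\hat L^2\delta^2=n\Gamma_w^2D^2\hat\sigma^2/T$. ∎

**Proof of Proposition 1.** Write $\|Y\|_{L^2}:=(\mathbb E\|Y\|^2)^{1/2}$. The letter $C$ denotes constants that may change from line to line but do not depend on $t$ or $T$. Define the nondecreasing sequence

$$K_t:=\max\Big\{1,\ \max_{s\le t,\ i}\sqrt{s+1}\,\|\mathbf z_i(s)-\mathbf z^*\|_{L^2}\Big\}.$$

We prove the claimed bound with remainder $CK_T^2T^{-3/2}$, and then use that bound to show that $K_T$ is bounded.

*Disagreement.* By Assumption 3, $\nabla F_i(\mathbf z_i(t))$ and $\mathbf g_i(t)$ have $L^2$ norm at most $CK_t$. Both $\eta_i(t)$ and $c_i(t)$ are sums of stepsizes $\theta(r)$ with $t-\Gamma_w<r\le t$, so they are at most $C/(t+1)$. Therefore $|\boldsymbol\Delta(t)|$ and $\mathbf w(t)-\bar{\mathbf x}(t)$ have $L^2$ norm at most $CK_t/(t+1)$.

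By (3) and Lemma 1(a), $\varepsilon\|\mathbf z_i(t+1)\|\le|\mathbf X(0)|+\sum_{s\le t}|\boldsymbol\Delta(s)|$. By induction, every $K_t$ is finite.

We claim that $\|R(t)\|_{L^2}\le AK_t/t$ for all $t\ge1$, if the constant $A$ is large enough. For $t<2B/\varepsilon+B$, this follows from Lemma 1(b). For $t\ge2B/\varepsilon$, we have $(1-\varepsilon)(t+B)/t\le1-\varepsilon/2$. Lemma 1(c) and the claim at $t$ then give

$$(t+B)\|R(t+B)\|_{L^2}\le\big((1-\varepsilon/2)A+C\big)K_{t+B},$$

with $C$ independent of $A$. Taking $A\ge2C/\varepsilon$ closes the induction. With Lemma 1(a), we conclude that for $t\ge1$,

$$\|\mathbf z_i(t)-\mathbf w(t)\|_{L^2}\le\frac{CK_t}t,\qquad e_t:=\|\mathbf w(t)-\mathbf z^*\|_{L^2}\le\frac{CK_t}{\sqrt t}. \tag{12}$$

*Error recursion.* Strong convexity and smoothness give, for every $\mathbf w$ and $t\ge1$,

$$\|\mathbf w-\theta(t)\nabla F(\mathbf w)-\mathbf z^*\|^2\le\Big(1-\frac2t+\frac{\hat L^2}{\hat\mu^2t^2}\Big)\|\mathbf w-\mathbf z^*\|^2.$$

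By (12), $\theta(t)\|\mathbf v(t)-\nabla F(\mathbf w(t))\|_{L^2}\le CK_t/t^2$. By (9), $\mathbf N(t)$ is orthogonal in $L^2$ to $\mathbf w(t)-\theta(t)\mathbf v(t)-\mathbf z^*$. Hence (11) and (12) give

$$\begin{aligned}e_{t+1}^2&\le\Big(1-\frac1t\Big)^2e_t^2+\mathbb E\|\mathbf N(t)\|^2+C\Big(\frac{e_t^2}{t^2}+\frac{e_tK_t}{t^2}+\frac{K_t^2}{t^4}\Big)\\&\le\Big(1-\frac1t\Big)^2e_t^2+\mathbb E\|\mathbf N(t)\|^2+\frac{CK_t^2}{t^{5/2}}.\end{aligned}$$

Multiply by $t^2$ and sum over $1\le t<T$. The sum telescopes, and for $T\ge2$ we get

$$(T-1)^2e_T^2\le\sum_{t=1}^{T-1}t^2\,\mathbb E\|\mathbf N(t)\|^2+CK_T^2\sqrt T. \tag{13}$$

Each $\eta_i(t)$ is a sum of at most $\Gamma_w$ terms $\theta(r)$ with $r\le t<r+\Gamma_w$, and agent $i$ uses each $r$ only once. By Cauchy–Schwarz,

$$\sum_{t=1}^{T-1}t^2\eta_i(t)^2\le\Gamma_w\sum_{r=1}^{T-1}\frac{(r+\Gamma_w)^2}{\hat\mu^2r^2}\le\frac{\Gamma_w(T-1)}{\hat\mu^2}+C\sqrt T.$$

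Insert this and (9) into (13), and pass from $\mathbf w(T)$ to $\mathbf z_i(T)$ by (12). For $T\ge2$ we obtain

$$\mathbb E\|\mathbf z_i(T)-\mathbf z^*\|^2\le\frac{\Gamma_w\hat\sigma^2}{\hat\mu^2nT}+\frac{CK_T^2}{T^{3/2}}. \tag{14}$$

*Boundedness of $K_T$.* By (14), there is a $T_0$ such that $(T+1)\,\mathbb E\|\mathbf z_i(T)-\mathbf z^*\|^2\le C+K_T^2/2$ for all $i$ and all $T\ge T_0$. Since $K_T$ is nondecreasing, this gives

$$K_T^2\le\max\{K_{T_0}^2,\ C+K_T^2/2\}.$$

As $K_T$ is finite, $K_T^2\le\max\{K_{T_0}^2,2C\}$. The proposition now follows from (14). ∎

## C. Discussion on the Strongly Convex Constants

We derive Assumption 3, with the constants of Toghani et al. (2022), from their hypotheses. The derivation makes no use of the conflict between those hypotheses. Let Assumption 2 hold, let the loss be $\mu$-strongly convex, and let $\alpha L\le1$.

In the proof of Lemma 2 we may now take $q=1-\alpha\mu\le1$. Induction in (7) gives

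$$\hat\sigma=2q^uG,\qquad\hat L=Lq^{2u}+\alpha uGHq^{u-1}.$$

For strong convexity, let $\beta_h(\mathbf a,\mathbf b):=h(\mathbf a)-h(\mathbf b)-\langle\nabla h(\mathbf b),\mathbf a-\mathbf b\rangle$. The chain rule gives

$$\beta_{h_{k+1}}(\mathbf a,\mathbf b)=\beta_{h_k}\big(\Psi(\mathbf a),\Psi(\mathbf b)\big)+\big\langle\nabla h_k(\Psi(\mathbf b)),\ \Psi(\mathbf a)-\Psi(\mathbf b)-\mathbf J(\mathbf b)(\mathbf a-\mathbf b)\big\rangle.$$

The last term is at least $-\frac12\alpha GHq^k\|\mathbf a-\mathbf b\|^2$. Also,

$$(1-\alpha L)\|\mathbf a-\mathbf b\|\le\|\Psi(\mathbf a)-\Psi(\mathbf b)\|\le q\|\mathbf a-\mathbf b\|.$$

By induction on $k$,

$$2\beta_{h_k}(\mathbf a,\mathbf b)\ge\big(\mu(1-\alpha L)^{2k}-\alpha kGHq^{k-1}\big)\|\mathbf a-\mathbf b\|^2,$$

where the subtracted term is zero for $k=0$. Setting $k=u$ and averaging gives Assumption 3 with

$$\hat\mu=\mu(1-\alpha L)^{2u}-\alpha uGH(1-\alpha\mu)^{u-1},$$

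whenever this number is positive. The restriction on $\alpha$ in Toghani et al. (2022, Lemma 1) serves to ensure this positivity.
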